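# What Manoeuvring Is Worth in Local Topology Inference of Undirected Robotic Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference robot that sees $n_f$ robots at a time can stay with one group or move through the formation. We determine how much more it can learn about a link by moving. We consider first-order formations of $n$ robots with symmetric weights, self-weights at least $1/2$, Gaussian observation noise and no process noise. The initial error has second-moment matrix at most $\rho^2I$.

With a constant group, the information about a link is bounded in terms of its effective resistance $R$, uniformly in $n$ and the horizon $T$. Arbitrary adaptive manoeuvres raise this bound by a factor of order at most $\sqrt{1+\log\min\{n,T\}}$. In planar formations of bounded density and interaction range, the factor is also $O(\sqrt R)$, so a link of fixed weight has an error floor that no manoeuvre, size or horizon removes. In three dimensions the factor $\sqrt{\log n}$ is attained for a link of fixed weight. All three bounds have the optimal worst-case order. The examples that show this use a known initial error and some very weak links.

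## I. Introduction

The motion of a robotic formation reveals its interaction topology, which matters both to an attacker and to a robot trying to rejoin the group. Li, He, Cai and Guan [1] study an inference robot with limited observation range that manoeuvres inside the formation. The set of robots in view changes over time. Their method extracts a constant subset and estimates the local weights from its transient.

This treats the changing view as an obstacle, but it could also be a resource. The effect of a link spreads through the formation, and the inference robot could follow it. **How much information about a link is given up by keeping a constant subset?**

For one fixed formation the transient dies out, so the information is finite under any manoeuvre. The difficulty is that large formations have arbitrarily long transients, and bounds based on the spectral gap diverge with the size. For undirected formations satisfying Assumptions 1 and 2 below, the contributions are as follows.

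- We bound the information available from a constant subset, uniformly in the size, the horizon and the unobservable topology. The topology enters through one effective resistance.
- We show that manoeuvring raises this bound by a factor of order at most $\sqrt{\log n}$. In planar formations of bounded density and range, the factor is bounded in terms of the resistance and the density alone.
- We construct formations, with known initial error, that attain these orders. In three dimensions a moving robot distinguishes two fixed weights with error probability tending to zero, at a noise level where every constant subset of the same size fails.

Section II reviews related work and Section III states the problem. Sections IV and V treat constant subsets and manoeuvres, and Section VI concludes. The main proofs are in the Appendix.

## II. Related Work

*Topology inference.* Consistent inference from partial observations [2], [3] or noisy observations [4] has been proved when process noise keeps exciting the network. The model of [1] has no such excitation. Persistent excitation conditions [5] and discernibility criteria [6] determine when noise-free trajectories differ, but not how much information survives noise.

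*Link perturbations.* Zelazo and Bürger [7] relate the robustness of consensus to effective resistance. Lindmark and Altafini [8] factor the effect of a link change into two transfer functions and study its system norms for fixed outputs. This is the closest technique, and identity (7) below is such a factorization. Dimension-dependent limits on formation coherence appear in [9]. We know of no earlier size-free information bound of the present kind, nor of a comparison between constant and adaptive observation sets for this problem.

*Hitting times.* Norris, Peres and Zhai [10] prove that a hitting time on an $n$-vertex graph equals $t$ with probability $O(\log n/t)$. They conjecture the order $\sqrt{\log n}/t$, a question revisited in [11]. We need that order for symmetric walks with holding, and derive it from a theorem of Liskevich and Perelmuter [12]. This lemma is a tool and is not claimed as a contribution. Our delay line is modelled on the concentrated hitting times of [10, Sec. 2.3].

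## III. Preliminaries and Problem Formulation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The vector $e_k$ is the $k$-th unit vector, and $L^+$ is the pseudoinverse of $L$.

### A. Formation Control

In [1], each coordinate of the formation obeys $z_{t+1}=\bar Wz_t+u$. Here $\bar W$ is row-stochastic, and $u$ is $(I-\bar W)h$ plus the leader's velocity input, where $h$ is the shape vector.

Fix a steady solution $c_0t\mathbf 1+s$, and let $x_t=z_t-c_0t\mathbf 1-s$ be the residual. A leader that listens to nobody defines the reference, so its residual is zero and we delete it. On the remaining set $\mathcal V$ of $n$ robots,
$$x_{t+1}=Wx_t,\qquad L:=I-W.$$

**Assumption 1** (Undirected formation). $W$ is symmetric, nonnegative and irreducible. Its row sums are at most one, and $w_{kk}\ge1/2$ for all $k$.

The last condition holds whenever the control period is short enough. The spectrum of $L$ then lies in $[0,1]$.

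**Assumption 2** (Initial residual). $\mathbb E[x_0x_0^{\mathsf T}]\preceq\rho^2I$.

This covers independent centred errors of variance $\rho^2$ on every robot. It also covers every deterministic $x_0$ with $\|x_0\|_2\le\rho$.

### B. Observation Constraints

At time $t$ the inference robot $r_a$ selects a set $\mathcal V^a(t)$ of at most $n_f$ robots. It then observes their states with independent $N(0,\sigma^2)$ errors. These readings are its only measurements.

We give $r_a$ the steady solution and $x_0$. Its selection rule may use these, its past readings and its own randomness, and there is no speed limit. Upper bounds for this robot also hold for a slower or less informed one. We treat one coordinate. With two or three coordinates, the upper bounds are multiplied by that number.

### C. Problem of Interest

Fix robots $i\ne j$ and put $b=e_i-e_j$. We compare $W$ with
$$W'=W-\delta bb^{\mathsf T},\qquad\delta>0,$$
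in which $w_{ij}$ is larger by $\delta$. We require that $W'$ also satisfy Assumption 1, and write $L'=I-W'$. The case $w_{ij}=0$ asks whether the link exists.

The two hypotheses share the steady solution and the law of $x_0$. This can always be arranged when $h$ is unknown, as in [1], because shifting $h$ shifts $s$ by the same vector. If $c_0=0$, no shift is needed. Define
$$R=b^{\mathsf T}L^+b,\qquad J=\frac{\delta^2R^3\rho^2}{\sigma^2}.$$
The effective resistance $R$ satisfies $2\le R\le1/w_{ij}$. The corresponding resistance for $W'$ is at most $R$.

Let $\mathcal I_T$ be the Kullback–Leibler divergence between the laws, under $W$ and $W'$, of everything $r_a$ knows at time $T$. Put $d_t=(W^t-W'^t)x_0$. The chain rule for divergence gives
$$\mathcal I_T=\frac1{2\sigma^2}\,\mathbb E\sum_{t=1}^T\sum_{k\in\mathcal V^a(t)}d_t(k)^2. \tag{1}$$
Our goal is the largest possible order of $\mathcal I_T$, with and without manoeuvres.

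## IV. Information from a Constant Robot Subset

### A. Response at the Ends of the Link

Let $\mathcal B=\{i,j\}$ and $\mathcal U=\mathcal V\setminus\mathcal B$. Let $X$ be the random walk with transition matrix $W$, killed with the missing row mass. Let $\tau$ be its first time in $\mathcal B$, with $\tau=\infty$ if it is killed earlier.

The rows of $W$ and $W'$ agree on $\mathcal U$, and $d_0=0$. Iterating $d_{t+1}(k)=(Wd_t)(k)$ for $k\in\mathcal U$ gives
$$d_t(k)=\mathbb E_k\big[d_{t-\tau}(X_\tau);\ \tau\le t\big], \tag{2}$$
where $\mathbb E_k$ averages over the walk started at $k$. Thus every robot displays a randomly delayed copy of the discrepancy at $i$ and $j$. The next lemma controls the response at these two robots.

**Lemma 1** (Endpoint response). *Under Assumption 1, let $\zeta=re^{\pm3\pi\mathrm i/4}$ with $r>0$, and let $v=(\zeta I+L)^{-1}b$. Then $|v_i|,|v_j|\le\gamma^{-3}R$, where $\gamma=\cos(3\pi/8)$.*

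*Proof.* See Appendix A.

The spectral theorem bounds only the difference $v_i-v_j$. The bound on the sum uses the nonnegativity of the weights.

### B. A Bound Uniform in Size and Horizon

**Theorem 1** (Constant subset). *Under Assumptions 1 and 2, suppose that all $\mathcal V^a(t)$ lie in one nonrandom set of $n_f$ robots. Then, for every $n$ and $T$,*
$$\mathcal I_T\le Cn_fJ.$$

*Proof.* See Appendix B.

Unobservable robots can prolong the transient without limit. Theorem 1 shows that they cannot make it arbitrarily informative about a link of given weight.

## V. Information from Manoeuvres

### A. General Formations

By (2), a moving robot can read the same discrepancy several times, at different delays. How often it can do so depends on how concentrated a delay can be.

**Lemma 2** (Dispersion of delays). *Under Assumption 1, for every $k$ and $t\ge1$,*
$$\mathbb P_k(\tau=t)\le\frac{C\sqrt{1+\log\min\{n,t\}}}{t}.$$

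**Theorem 2** (Arbitrary manoeuvres). *Under Assumptions 1 and 2, every selection rule satisfies*
$$\mathcal I_T\le Cn_fJ\sqrt{1+\log\min\{n,T\}}.$$

*Proof.* See Appendix C for the lemma and Appendix D for the theorem.

### B. Planar Formations

**Definition 1.** The formation is *planar with density $\nu$* if the robots have nominal positions in $\mathbb R^2$ and an interaction range $R_c$ such that:

- every linked pair, and the pair $i,j$, are at distance at most $R_c$;
- every disc of radius $R_c$ contains at most $\nu$ nominal positions.

Links may cross, and no regularity or lower bound is imposed on the weights.

**Theorem 3** (Manoeuvres in the plane). *Under Assumptions 1 and 2, suppose that the formation is planar with density $\nu$. Then, for every selection rule, $n$ and $T$,*
$$\mathcal I_T\le Cn_fJ\sqrt{\nu R}.$$

*Proof.* See Appendix E.

Theorem 3 comes from a balance of two rates. In the plane, the excitation across a link that remains after time $t$ is $O(1/\log t)$. Excitation at that time scale can be reread only $O(\sqrt{\log t})$ times, so the total converges. The square root in Lemma 2 is essential to this argument, since a factor $\log t$ would give a divergent bound.

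### C. Attainability

**Theorem 4** (Sharpness). *Fix $n_f$, $\rho$ and $q\in\{2,3\}$. For arbitrarily large $n$ there is a formation on distinct points of $\mathbb Z^q$, with links of length one, that satisfies Assumption 1. It has a link $\{i,j\}$ with $R=1/w_{ij}$, where $R=24$ if $q=3$ and $R\asymp\log n$ if $q=2$. There are also a deterministic $x_0$ with $\|x_0\|_2=\rho$ and a horizon $T\ge n$ such that, for every $0<\delta\le w_{ij}$:*

1. *some constant set of $n_f$ robots gives $\mathcal I_T\ge cn_fJ$;*
2. *a preplanned window of $n_f$ consecutive robots, moving at most one lattice step per period, gives $\mathcal I_T\ge cn_fJ\sqrt{\log n}$.*

*In both cases the likelihood-ratio test errs with probability at most $e^{-\mathcal I_T/4}$.*

*Proof.* See Appendix F.

Hence Theorems 1 and 2 have the optimal order. The case $q=2$ has $\nu=5$, so the factor $\sqrt R$ in Theorem 3 is also necessary.

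### D. Accuracy Analysis

**Corollary 1** (Error floor). *In the settings of Theorems 1, 2 and 3, let $\Lambda$ be $1$, $\sqrt{1+\log\min\{n,T\}}$ and $\sqrt{\nu R}$, respectively. If*
$$\delta\le\frac{c\,\sigma}{\rho\sqrt{n_fR^3\Lambda}},$$
*then every estimator of $w_{ij}$ errs by at least $\delta/2$ with probability at least $1/4$, under one of $W$ and $W'$.*

*Proof.* For small $c$ we have $\mathcal I_T\le1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Every test therefore errs with probability at least $1/4$ under one hypothesis. Apply this to the test that selects the weight nearer to the estimate. ∎

Now take $q=3$ and $\delta=1/24$ in Theorem 4, and let $n_f\rho^2/\sigma^2$ be a small constant. Every constant subset fails with probability at least $1/4$, while the error probability of the moving window tends to zero. By Theorem 3, vanishing error is impossible for a link of fixed weight in the plane at bounded density.

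**Remark 1.** Theorem 4 of [1] asserts an error $O(1/k_s)$, where $k_s$ is the length of the observed transient. Corollary 1 excludes this for planar formations satisfying our assumptions, even if the formation grows so that $k_s\to\infty$. The proof in [1] infers a lower bound of order $k_s^3$ on every eigenvalue of the Gram matrix from the order of its norm. Only the direction of common motion grows at that rate.

### E. Extensions and Discussions

**Remark 2** (Excitation). Suppose that $r_a$ adds vectors $g_t$ of its own choosing to the state, possibly adaptively, with $\sum_t\|g_t\|_2\le\rho_e$. Then Theorems 1–3 hold with $\rho+\rho_e$ in place of $\rho$. Indeed, each $g_t$ acts as a delayed initial residual. The proofs bound $\sum_td_t(k)^2$ and $\sum_t\|d_t\|_\infty^2$ for every deterministic residual, so the triangle inequality applies.

**Remark 3** (Symmetry is needed). Take a one-way chain longer than $T+1$, with
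$$x_{t+1}(0)=(\tfrac34-w)x_t(0)+wx_t(1),\qquad x_{t+1}(k)=\tfrac12x_t(k)+\tfrac12x_t(k+1)\quad(k\ge1).$$
Compare $w=1/8$ with $w=1/4$. The coefficients of $x_0$ in $d_t(0)$ have a sum tending to $1/3-1/2$. By Chebyshev's inequality, all but $1/20$ of their absolute mass lies within $C\sqrt t$ of index $t/2$. By Cauchy–Schwarz, their squares sum to at least $c/\sqrt t$ for large $t$. With independent centred residuals of variance $\rho^2$, watching robot $0$ alone gives $\mathcal I_T\ge c\sqrt T\rho^2/\sigma^2$ for large $T$.

## VI. Conclusion

Under Assumptions 1 and 2, the information about a link from a constant subset has worst-case order $n_fJ$. Manoeuvring raises this order by $\sqrt{\log n}$ in space, and by at most $\sqrt{\nu R}$ in the plane.

Our examples use a known initial residual and a delay line with very weak links. We do not know whether the three-dimensional gain persists when the residuals are independent and hidden from the inference robot.

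## Appendix

Throughout, $Q=W_{\mathcal{UU}}$ and $D=I-Q$. By irreducibility, $D$ is positive definite, and $(rI+D)^{-1}$ is entrywise nonnegative for $r\ge0$. The entries of $D^{-1}W_{\mathcal{UB}}$ are hitting probabilities, so its row sums are at most one.

### A. Proof of Lemma 1

By conjugation, take $\arg\zeta=3\pi/4$. Eliminating $\mathcal U$ gives $S(\zeta)v_{\mathcal B}=(1,-1)^{\mathsf T}$, where
$$S(\zeta)=\zeta I+L_{\mathcal{BB}}-W_{\mathcal{BU}}(\zeta I+D)^{-1}W_{\mathcal{UB}}.$$
Put $Y=\mathbf 1^{\mathsf T}S\mathbf 1$ and $\Delta=S_{ii}-S_{jj}$. Since $S$ is symmetric, adding the two equations yields
$$Y(\zeta)(v_i+v_j)=-\Delta(\zeta)(v_i-v_j). \tag{3}$$

Let $y_i,y_j\ge0$ be the columns of $W_{\mathcal{UB}}$, and define $\phi_y(\zeta)=y^{\mathsf T}\zeta D^{-1}(\zeta I+D)^{-1}y$. Then
$$Y(\zeta)=Y(0)+2\zeta+\phi_{y_i+y_j}(\zeta),\qquad \Delta(\zeta)=\Delta(0)+\phi_{y_i}(\zeta)-\phi_{y_j}(\zeta).$$

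We first compare these functions on the nonnegative real axis. Direct substitution gives
$$S(0)\mathbf 1=(L\mathbf 1)_{\mathcal B}+W_{\mathcal{BU}}D^{-1}(L\mathbf 1)_{\mathcal U}\ge0.$$
The numbers $Y(0)$ and $\Delta(0)$ are the sum and the difference of these two entries. Also, $D^{-1}(rI+D)^{-1}$ is entrywise nonnegative. Therefore
$$|\Delta(0)|\le Y(0),\qquad \phi_{y_i}(r)+\phi_{y_j}(r)\le\phi_{y_i+y_j}(r). \tag{4}$$

If complex numbers have arguments in $[0,3\pi/4]$, the modulus of their sum is at least $\gamma$ times the sum of their moduli. This follows by projecting on the bisector. In particular, for $\lambda\ge0$,
$$\gamma(r+\lambda)\le|\zeta+\lambda|\le r+\lambda. \tag{5}$$

Each $\phi_y(\zeta)$ is a nonnegative combination of terms $\zeta/(\zeta+\lambda)$, whose arguments lie in $[0,3\pi/4]$. Hence $|Y(\zeta)|\ge\gamma Y(r)>0$. By (4) and (5), $|\Delta(\zeta)|\le\gamma^{-1}Y(r)$. Then (3) gives $|v_i+v_j|\le\gamma^{-2}|v_i-v_j|$.

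Finally, $b\perp\ker L$, so (5) gives $|v_i-v_j|=|b^{\mathsf T}(\zeta I+L)^{-1}b|\le\gamma^{-1}R$. ∎

### B. Proof of Theorem 1

Let $\Gamma$ be the boundary of the convex pentagon with vertices $0$, $(-1\pm\mathrm i)/2$ and $(-3\pm\mathrm i)/2$. Parametrize its upper half by arc length from $0$, as $\zeta(r)$ with $0\le r\le r_0<3$. Then
$$|1+\zeta(r)|\le e^{-cr},\qquad|\zeta(r)+\lambda|\ge c(r+\lambda)\quad(0\le\lambda\le1). \tag{6}$$

The resolvent identity and Cauchy's formula give
$$d_t=\frac{\delta}{2\pi\mathrm i}\oint_\Gamma(1+\zeta)^t\,(\zeta I+L')^{-1}b\;b^{\mathsf T}(\zeta I+L)^{-1}x_0\,d\zeta. \tag{7}$$
The contour may pass through $0$ because $b$ is orthogonal to both kernels, so the integrand is analytic there.

Entries $i$ and $j$ of $(\zeta I+L')^{-1}b$ have modulus at most $CR$ on $\Gamma$. On the two sides meeting at $0$, this is Lemma 1 for $W'$. The other sides are at distance at least $1/2$ from $[-1,0]$, and $R\ge2$. With $\Phi(r)=|b^{\mathsf T}(\zeta(r)I+L)^{-1}x_0|$, we obtain
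$$|d_t(i)|,\ |d_t(j)|\le A(t):=C\delta R\int_0^{r_0}e^{-crt}\Phi(r)\,dr. \tag{8}$$

Define
$$\Theta(r)=R-b^{\mathsf T}(rI+L)^{-1}b.$$
This function increases from $\Theta(0^+)=0$ and is at most $R$. Assumption 2 and (6) imply
$$\mathbb E\,\Phi(r)^2\le C\rho^2b^{\mathsf T}(rI+L)^{-2}b=C\rho^2\Theta'(r). \tag{9}$$

By (2), $|d_t(k)|$ is bounded by the convolution of $A$ with a subprobability sequence. Young's inequality and Hilbert's integral inequality give
$$\sum_td_t(k)^2\le\sum_{t\ge0}A(t)^2\le C\delta^2R^2\iint\frac{\Phi(r)\Phi(r')}{r+r'}\,dr\,dr'\le C\delta^2R^2\int_0^{r_0}\Phi(r)^2dr.$$
By (9), the expectation is at most $C\delta^2R^3\rho^2$. Sum over the $n_f$ robots and use (1). ∎

### C. Proof of Lemma 2

*Part 1: Continuous time.* We use the following theorem of [12]. A symmetric sub-Markovian semigroup $e^{-\zeta D}$ is contractive on complex $\ell^p$, $1<p<\infty$, throughout the sector $|\arg\zeta|\le\arcsin(2\sqrt{p-1}/p)$.

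The disc with centre $u>0$ and radius $2u\sqrt{p-1}/p$ lies in this sector. Cauchy's estimate gives
$$\|De^{-uD}\|_{p\to p}\le\sqrt p/u\qquad(p\ge2). \tag{10}$$

*Part 2: Discrete time.* We factor out an exponential, in the manner of Dungey's work on time regularity [13]. The matrix $P=2Q-I$ is symmetric, nonnegative and substochastic, so it contracts every $\ell^p$. We have
$$Q=e^{-D/4}f(P),\qquad f(x)=\tfrac12(1+x)e^{(1-x)/8}.$$
For $x=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$,
$$|f(x)|=\cos(\vartheta/2)\,e^{\sin^2(\vartheta/2)/4}\le e^{-c\vartheta^2},\qquad|xf'(x)-\tfrac38f(x)|\le C|\vartheta|.$$

Write $f(x)^s=\sum_la_lx^l$ for an integer $s\ge1$. Parseval's identity, applied to $f^s$ and to $sf^{s-1}(xf'-\frac38f)$, gives
$$\sum_l\big(s+(l-3s/8)^2\big)a_l^2\le C\sqrt s.$$
Since $\sum_l(s+(l-3s/8)^2)^{-1}\le C/\sqrt s$, Cauchy–Schwarz gives $\sum_l|a_l|\le C$. Thus $\|f(P)^s\|_{p\to p}\le C$, and (10) yields
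$$\|DQ^s\|_{p\to p}\le C\sqrt p/s. \tag{11}$$

*Part 3: The hitting time.* We may assume $t\ge2$ and $k\in\mathcal U$. Put $y=W_{\mathcal{UB}}\mathbf 1$ and $\varphi=(t^{-1}I+D)^{-1}y$. Then $0\le\varphi\le D^{-1}y\le\mathbf 1$. Also $\|y\|_1\le1$, so $\|\varphi\|_1\le\min\{n,t\}$.

For $p=2+2\log\min\{n,t\}$, it follows that $\|\varphi\|_p\le\sqrt e$. By (11),
$$\mathbb P_k(\tau=t)=(Q^{t-1}y)_k=\big(t^{-1}Q^{t-1}\varphi+DQ^{t-1}\varphi\big)_k\le C\sqrt p/t.\qquad∎$$

### D. Proof of Theorem 2

For real $t>0$, define
$$K(t)=\big(1+\log^+\min\{t,n,T\}\big)^{1/2},\qquad m(t,r)=\min\Big\{1,\frac{K(t)}{tr}\Big\}.$$
Let $1\le t\le T$ and $0<r\le r_0$. Splitting at $\tau=t/2$ and using Lemma 2,
$$\mathbb E_k[e^{-cr(t-\tau)};\tau\le t]\le e^{-crt/2}+\frac{CK(t)}t\sum_{l\ge0}e^{-crl}\le\frac{CK(t)}{tr}.$$
The left side is also at most one. Hence (2) and (8) give
$$\|d_t\|_\infty\le C\delta R\int_0^{r_0}m(t,r)\Phi(r)\,dr.$$
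Since $\int_0^\infty m(t,r)r^{-1/2}dr=4\sqrt{K(t)/t}$, Cauchy–Schwarz gives
$$\|d_t\|_\infty^2\le C\delta^2R^2\sqrt{K(t)/t}\int_0^{r_0}m(t,r)\sqrt r\,\Phi(r)^2dr. \tag{12}$$

To sum over $t$, fix $r$ and put $\kappa=K(1/r)$ and $s=\kappa/r\ge1/3$. For $a\ge1$ we have $K(at)^2\le K(t)^2+\log a$. Consequently $K(t)^2\le2\kappa^2(1+\log^+(t/s))$ for all $t$, and
$$\sum_{t\ge1}\sqrt{\frac{K(t)}t}\,m(t,r)\le C\sqrt\kappa\sum_{t\le s}t^{-1/2}+\frac{C\kappa^{3/2}}r\sum_{t>s}\frac{(1+\log(t/s))^{3/4}}{t^{3/2}}\le\frac{C\kappa}{\sqrt r}.$$

Sum (12) over $t$ and apply (9). The inner sum in (1) is at most $n_f\|d_t\|_\infty^2$ for every selection rule, so
$$\mathcal I_T\le\frac{Cn_fJ}{R}\int_0^{r_0}K(1/r)\,d\Theta(r). \tag{13}$$
The theorem follows from $K\le\sqrt{1+\log\min\{n,T\}}$ and $\Theta\le R$. ∎

### E. Proof of Theorem 3

We first show that
$$\Theta(r)\le\frac{C\nu R^2}{\log(1/r)}\qquad(0<r\le e^{-3}). \tag{14}$$

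Let $v=L^+b$. Letting $\zeta\to0$ in Lemma 1 bounds $|v_i|$ and $|v_j|$ by $CR$. Since $v_{\mathcal U}=D^{-1}W_{\mathcal{UB}}v_{\mathcal B}$, we get $\|v\|_\infty\le CR$.

Let $\psi$ be any real vector with $\psi_i=\psi_j=1$, and let $\psi v$ be the entrywise product. Then $b^{\mathsf T}(\psi v)=R$. Expanding the quadratic form gives
$$(\psi v)^{\mathsf T}L(\psi v)=(\psi^2v)^{\mathsf T}Lv+\sum_{k<l}w_{kl}v_kv_l(\psi_k-\psi_l)^2,$$
and the first term equals $R$ because $Lv=b$. Insert $g=\psi v$ into the variational formula
$$b^{\mathsf T}(rI+L)^{-1}b=\max_g\{2b^{\mathsf T}g-g^{\mathsf T}(rI+L)g\}.$$
This yields
$$\Theta(r)\le CR^2\Big(\sum_{k<l}w_{kl}(\psi_k-\psi_l)^2+r\|\psi\|_2^2\Big). \tag{15}$$

We use the classical logarithmic cutoff. Let $\ell_k$ be the larger of $1$ and the nominal distance from $k$ to $i$ in units of $R_c$. At most $C\nu a^2$ robots have $\ell_k\le a$. Put $H=r^{-1/4}\ge2$ and $\psi_k=(1-\log\ell_k/\log H)_+$.

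Along a link, $\ell$ changes by at most one. Charge each link to an endpoint with smaller $\ell$. Since row sums are at most one,
$$\sum_{k<l}w_{kl}(\psi_k-\psi_l)^2\le\frac1{\log^2H}\sum_{\ell_k\le H}\ell_k^{-2}\le\frac{C\nu}{\log H}.$$
Also $r\|\psi\|_2^2\le C\nu\sqrt r$. Together with (15), this proves (14).

If $K(1/r)>u\ge2$, then $r<e^{1-u^2}\le e^{-3}$. Integrating over level sets,
$$\int_0^{r_0}K(1/r)\,d\Theta(r)\le2R+\int_2^\infty\min\Big\{R,\frac{C\nu R^2}{u^2}\Big\}du\le CR\sqrt{\nu R}.$$
Substituting in (13) completes the proof. ∎

### F. Proof of Theorem 4

*Part 1: Construction.* Let $m$ be a large integer and $M=m^q$. Put $w=1/24$ if $q=3$, and $w=1/(24\log M)$ if $q=2$. Define
$$R=1/w,\quad\kappa=\sqrt{\log M},\quad t_0=2MR,\quad\theta=t_0/\kappa,\quad H=\lfloor M^{1/3}\rfloor.$$

Take the box $\{1,\dots,m\}\times\{0,\dots,m-1\}^{q-1}$ with nearest-neighbour weights $1/12$. Let $i=(1,0,\dots,0)$. Attach to $i$ a straight tail of $H$ robots along the negative second axis. Number them $1,\dots,H$ from the far end, and give $i$ the number $H+1$. The link $\{y,y+1\}$ has weight $y^2/\theta\le1/12$. Call the resulting symmetric stochastic matrix $W_0$.

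Reflect this half in the hyperplane where the first coordinate is $1/2$. Join $i$ to its image $j$ by a single link of weight $w$. Then $n=2(M+H)\le4M$, and the resistance between $i$ and $j$ is $R$. Assumption 1 holds for both $w$ and $w'=w+\delta\le2w$.

Let $\alpha=\rho/\sqrt n$, and set $x_0=\alpha$ on the first half and $x_0=-\alpha$ on the second. By antisymmetry, the two trajectories on the first half are
$$x_t=\alpha V^t\mathbf 1,\quad x'_t=\alpha V'^t\mathbf 1,\qquad V=W_0-2we_ie_i^{\mathsf T},\quad V'=W_0-2w'e_ie_i^{\mathsf T}.$$
Both are nonnegative and nonincreasing in $t$. Since $V\ge V'\ge0$ entrywise, $d_t\ge0$ on this half.

*Part 2: A lasting discrepancy at $i$.* Let $t\le6t_0$. Let $N_t$ count the visits to $i$ before time $t$ of the $W_0$-walk started at $i$. By the spectral theorem,
$$\mathbb EN_t\le7\,e_i^{\mathsf T}(t_0^{-1}I+I-W_0)^{-1}e_i.$$
By the variational formula, deleting the tail can only increase the right side.

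The Laplacian of the box has cosine eigenvectors indexed by $a\in\{0,\dots,m-1\}^q$. Their squared entries are at most $2^q/M$, and their eigenvalues are at least $c|a|^2/m^2$. Hence, for both values of $q$,
$$\mathbb EN_t\le\frac CM\Big(t_0+\sum_{a\ne0}\frac{m^2}{|a|^2}\Big)\le CR.$$
Since $(W_0)_{ii}\ge2/3$, we have $V_{ii}\ge(1-3w)(W_0)_{ii}$. Jensen's inequality now gives
$$x_t(i)\ge\alpha\,\mathbb E(1-3w)^{N_t}\ge\alpha(1-3w)^{CR}\ge c\alpha. \tag{16}$$

Next, $(I-V')\mathbf 1=2w'e_i$ implies
$$\mathbf 1-V'^t\mathbf 1=2w'\sum_{s<t}V'^se_i. \tag{17}$$
Summing the entries and using monotonicity gives $n/2\ge2w't\,x'_t(i)/\alpha$. So $x'_t(i)\le\alpha/2$ for $t\ge t_0$. Entry $i$ of (17) then gives $\sum_{s<t}(V'^s)_{ii}\ge1/(4w')\ge R/8$. Together with (16),
$$d_t(i)=2\delta\sum_{s<t}(V'^s)_{ii}\,x_{t-1-s}(i)\ge c\delta R\alpha\qquad(t_0\le t\le6t_0). \tag{18}$$

*Part 3: The tail delays the discrepancy.* Let $\tau_y$ be the passage time of the walk from $y$ to $y+1$. The block of $L$ on $\{1,\dots,y\}$ maps $\mathbf 1$ to $(y^2/\theta)e_y$. By symmetry, the expected number of visits to each $l\le y$ during this passage is $\theta/y^2$. Therefore $\mathbb E\tau_y=\theta/y$, and the Markov property gives
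$$\mathbb E\tau_y^2\le\frac{2\theta}{y^2}\sum_{l=1}^y\sum_{l'=l}^y\frac\theta{l'}=\frac{2\theta^2}y.$$

Starting from $y$, the hitting time $\tau$ of $i$ is a sum of independent passages. Its mean is $\mu_y=\theta\sum_{l=y}^H1/l$, and its variance is at most $2\theta\mu_y$. For large $M$ we have $\kappa t_0/3\le\mu_1\le\kappa t_0$, so the variance is at most $2t_0^2$.

By Chebyshev's inequality, $|\tau-\mu_y|\le2t_0$ with probability at least $1/2$. Combining this with (2), (18) and $d_t\ge0$,
$$d_t(y)\ge c\delta R\alpha\qquad\text{whenever }3t_0\le t-\mu_y\le4t_0. \tag{19}$$

*Part 4: The two observers.* Put $T=\lfloor\kappa t_0/3\rfloor\ge n$, and take $M$ so large that $\kappa\ge2n_f+60$. Consecutive values of $\mu_y$ differ by between $1$ and $\theta$.

The $n_f$ tail robots nearest to $i$ have $\mu_y\le t_0/2$. They satisfy (19) throughout $3.5t_0\le t\le4t_0$. Since $\alpha^2t_0\ge\rho^2R/2$, formula (1) gives statement 1.

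The moving window waits at these robots until time $4t_0$. Afterwards it covers the $n_f$ tail robots with the smallest values $\mu_y\ge t-4t_0$. For $t\le T$, the interval $[t-4t_0,t-3t_0]$ lies in $[0,\mu_1]$ and has length $\kappa\theta$. So these robots exist and satisfy (19). The window advances by at most one robot per period and collects such readings for at least $\kappa t_0/4$ periods. Thus $\mathcal I_T\ge cn_fJ\kappa$, which is statement 2.

In both cases the hypotheses are Gaussian with covariance $\sigma^2I$ and means at distance $\sigma\sqrt{2\mathcal I_T}$. The Gaussian tail bound gives the error probability $e^{-\mathcal I_T/4}$. ∎
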